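# Identity testing under structured label mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonne and Wimmer showed that identity testing over a domain of size $n$ takes only $\Theta(\log^2 n)$ samples when the unknown distribution is promised to be a relabeling of the reference. We determine what such a promise is worth when the relabeling comes from a known group $G$ and the domain is arbitrary. With $K=\log|G|$, the worst-case sample complexity is
$$\Theta\left(\frac{K^{2/3}}{\varepsilon^{4/3}}+\frac{K^{1/2}}{\varepsilon^{2}}\right).$$
The upper bound holds for every group, domain and reference distribution. It extends to infinite groups, with $K$ the metric entropy of the orbit. In contrast, learning, tolerant testing, and testing against a *set* of $e^K$ relabelings all take $\Theta(K/\varepsilon^2)$ samples in the worst case. The exponent $2/3$ also governs the certification of mixed quantum states against a group of unitary errors.

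## 1 Introduction

Suppose you have a trusted model for a table with $d$ columns, and fresh rows arrive through a pipeline which may have shuffled the columns. The model can be anything: the entries may be real numbers, with arbitrary dependencies between them. You do not need to know what the shuffle was, only whether it has noticeably changed the distribution. Can you always tell from far fewer rows than it might take to undo the shuffle?

We study this question for an arbitrary group of errors. A known group $G$ acts on a domain $\mathcal X$, and $gq$ denotes the law of $gX$ for $X\sim q$. The algorithm is given a reference distribution $q$, parameters $0\le\varepsilon'<\varepsilon\le1$, and i.i.d. samples from $p=gq$ for an unknown $g\in G$. With probability at least $2/3$, it must

- accept if $d_{\rm TV}(p,q)\le\varepsilon'$;
- reject if $d_{\rm TV}(p,q)>\varepsilon$.

We call this *identity testing under $G$* when $\varepsilon'=0$, and *tolerant* testing otherwise.

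Canonne and Wimmer [CW21] introduced the case where $G$ consists of all permutations of $[n]$, and showed that for constant $\varepsilon$ the answer is $\Theta(\log^2n)$. For our table, their algorithm uses $O(d^2)$ rows if the entries are bits, and does not apply if they are real. One can instead learn $p$, using $O(\log|G|/\varepsilon^2)$ samples, which here is $O(d\log d)$. That approach uses only the number of alternatives. We show that the group structure always allows one to do polynomially better, and determine by how much.

### 1.1 Our results

Throughout, $K=\log|G|$. Our main result gives the worst-case sample complexity up to constant factors, in both parameters.

**Theorem 1.1** (Theorems 3.2 and 3.6, informal). *Identity testing under $G$ can be performed with $O(K^{2/3}/\varepsilon^{4/3}+K^{1/2}/\varepsilon^2)$ samples, for every group, domain and reference. For all $K$ and $\varepsilon$, some group requires that many.*

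No smoothness, moment or independence assumption is made on $q$. For infinite groups, the same bound holds with $K$ the Hellinger metric entropy of the orbit. The rate is that of closeness testing on a domain of size $K$ [CDVV14], although we know of no reduction between the two problems.

For constant $\varepsilon$, the optimal rate is attained by an explicit test, a clipped generalized likelihood ratio (Theorem 3.1). In that regime we obtain the following bounds (Corollary 3.7).

| Relabelings | From [CW21] or learning | This work |
|---|---|---|
| Permutations of $d$ columns | $O(d\log d)$ | $\tilde\Theta(d^{2/3})$ |
| Invertible linear maps of $\mathbb F_2^d$ | $O(d^2)$ | $\Theta(d^{4/3})$ |
| Worst group of order at most $e^K$ on $[n]$ | $O(\min\{K,\log^2n\})$ | $\Theta(\min\{K^{2/3},\log^2n\})$ |

The next result shows that a polynomial dependence on $K$ is unavoidable for *every* group.

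**Theorem 1.2** (Theorem 3.8, informal). *Every finite group has an action and a reference which require $\tilde\Omega(K^{1/2})/\varepsilon^2$ samples.*

Hence, for $\varepsilon\le K^{-1/4}$, the order of a group determines its worst-case sample complexity up to a factor $O(\log K)$. For constant $\varepsilon$, the exponent of each group lies between $1/2$ and $2/3$. We do not determine it group by group.

The saving over learning needs both closure under composition and an exact null hypothesis.

**Theorem 1.3** (Corollary 3.7, Theorems 4.1 and 4.2, informal). *Identity testing against a set of $e^K$ permutations has worst-case sample complexity $\Theta(K/\varepsilon^2)$. So does tolerant testing under a group of order $e^K$.*

Finally, the saving extends to quantum states.

**Theorem 1.4** (Theorem 5.1, informal). *Any mixed state can be certified against a finite group of unitary errors with $O(K^{2/3}/\varepsilon^2)$ copies. For Clifford errors on $d$ qubits and constant $\varepsilon$, the worst-case copy complexity is $\Theta(d^{4/3})$.*

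All our results concern sample complexity. The testers of Theorems 3.2 and 5.1 come from a duality argument, and we make no claim about their running time.

### 1.2 Previous work

Without a promise, identity testing takes $\Theta(\sqrt n/\varepsilon^2)$ samples [Pan08, VV17], and its quantum analogue takes $\Theta(n/\varepsilon^2)$ copies in dimension $n$ [BOW19]. The closest work to ours is [CW21], from which we take the problem. Orbits of a distribution are the *group families* of classical statistics [LC98]. To our knowledge, the best previous bound valid for all of them was the learning bound $O(K/\varepsilon^2)$ [Yat85, DL01]. The general tester of [BDF26], applied to $e^K$ arbitrary distinguishers, gives the same bound.

Testing is known to be cheaper than learning in many specific models, such as Gaussian means [IS03] and product distributions [CDKS20]. Gerber and Polyanskiy [GP24] observed a common square-root relation between the two tasks in several models. Jia and Polyanskiy [JP25] studied its scope in Gaussian sequence models, with the longer-term aim of describing testing through metric entropy. Theorem 1.1 gives the best possible bound of this kind for group families.

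We borrow several ideas. Clipped likelihood ratios go back to Huber [Hub65], and suprema of bounded likelihood scores underlie $\rho$-estimation [BBS17]. Entropy increments of random walks on groups, used in Section 5, are a tool of Kaimanovich and Vershik [KV83]. Our main lower bound hides a noisy parity in a shift register. The register plays the role of the cascade of buckets in [CW21], and is a classical version of the state exchange of Leung, Toner and Watrous [LTW13].

**Organization.** Section 3.1 gives the two testers, and Section 3.2 the lower bounds. Section 4 treats tolerant testing, and Section 5 quantum states.

## 2 Preliminaries

Logarithms are natural, $u_+=\max(u,0)$, and $\log_+u=(\log u)_+$. The group $G$ acts on $\mathcal X$ by measurable maps, and on $\mathcal X^k$ coordinatewise. We write $\Pi_G(q)=\{gq:g\in G\}$. The reader may think of $\mathcal X$ as finite. In general, sums over $\mathcal X$ are integrals, and $p/q$ is a ratio of densities. For a statistic $\Phi$ of $k$ samples, $\mathbb E_p\Phi$ and $\mathrm{sd}_p\Phi$ are its mean and standard deviation under $p^{\otimes k}$.

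The Hellinger distance is $d_H(p,q)=\|\sqrt p-\sqrt q\|_2\ge d_{\rm TV}(p,q)$. The affinity $\sum\sqrt{pq}=1-d_H^2/2$ is multiplicative over products, so $d_H^2$ is subadditive. By the triangle inequality in $L^2$,
$$\left|\sqrt{\mathbb E_pf}-\sqrt{\mathbb E_qf}\right|\le d_H(p,q)\qquad\text{for all }f:\mathcal X\to[0,1].\tag{1}$$
It is also standard (see [Kon25]) that, for an absolute constant $c_1>0$,
$$d_{\rm TV}(p^{\otimes b},q^{\otimes b})\ge c_1\min\{1,\sqrt b\,d_{\rm TV}(p,q)\}.\tag{2}$$
Grouping samples into batches preserves the promise, since $(gq)^{\otimes b}=g(q^{\otimes b})$.

If $\mathcal N$ is a family of at most $e^K$ distributions, Jensen's inequality gives
$$\mathbb E_q\max_{r\in\mathcal N}\sum_{i=1}^k\log_+\frac{r(x_i)}{q(x_i)}\le\log\sum_{r\in\mathcal N}\left(\mathbb E_q\max\{1,r/q\}\right)^k\le K+k.\tag{3}$$

For lower bounds we use $d_{\rm TV}\le\frac12\sqrt{\chi^2}$ and the identity
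$$1+\chi^2\left(\mathbb E_\theta\, p_\theta^{\otimes m}\,\middle\|\,r^{\otimes m}\right)=\mathbb E_{\theta,\theta'}\Big(\sum p_\theta p_{\theta'}/r\Big)^m,\tag{4}$$
where $\theta,\theta'$ are i.i.d. [IS03]. Variances are bounded with the following inequality.

**Theorem 2.1** (Efron–Stein; see [BLM13, Section 3.1]). *Let $\Phi$ be a square-integrable function of independent variables $x_1,\dots,x_k$. For each $i$, let $\Phi_i$ be a function of all variables but $x_i$. Then $\operatorname{Var}\Phi\le\sum_i\mathbb E(\Phi-\Phi_i)^2$.*

## 3 Testing

### 3.1 Upper bound

We start with an explicit test, which is optimal for constant $\varepsilon$. The maximum of the likelihood over an orbit is a $G$-invariant statistic, so it has the same law under $q$ and under $gq$. Subtracting it from the log-likelihood of $q$ therefore preserves the signal, and it can cancel much of the noise. Clipping makes this quantitative.

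**Theorem 3.1.** *Let $G$ be a finite group acting on a finite domain, and let $K=\max\{1,\log|G|\}$. For any $q$ and $0<\varepsilon\le1$, Algorithm 1 uses $O(K^{2/3}/\varepsilon^2)$ samples from $p\in\Pi_G(q)$ and distinguishes, with probability at least $2/3$, between (i) $p=q$ and (ii) $d_H(p,q)>\varepsilon$.*

> **Algorithm 1** (clipped likelihood ratio test).
>
> 1. Group the samples into batches of size $\lceil2/\varepsilon^2\rceil$. Replace each batch by a uniformly random one with a sufficiently small positive probability. Below, $p$ and $q$ denote the resulting distributions.
> 2. Set $k=\lceil CK^{2/3}\rceil$ for a large constant $C$, and $B=\sqrt k/8$. Let $[u]_B$ be the point of $[-B,B]$ nearest to $u$.
> 3. Draw $x_1,\dots,x_k\sim p$ and compute $\displaystyle\Phi=\max_{h\in G}\sum_{i=1}^k\left[\log\frac{hq(x_i)}{q(x_i)}\right]_B$.
> 4. Reject if and only if $\Phi>\mathbb E_q\Phi+k/4$.

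*Proof.* Step 1 preserves the promise, as the uniform distribution is $G$-invariant. In case (ii), batching makes $d_H^2\ge2(1-1/e)>1$. So after Step 1, $q$ is everywhere positive, and $d_H^2(p,q)\ge1$ in case (ii).

Omitting one sample changes $\Phi$ by at most $B$. By Theorem 2.1, $\mathrm{sd}_p\Phi\le B\sqrt k=k/8$ for every $p$. By Chebyshev's inequality, it suffices to show that $\mathbb E_p\Phi-\mathbb E_q\Phi\ge k/2$ in case (ii).

Let $p=gq$ and $y\sim q^{\otimes k}$, so that $gy\sim p^{\otimes k}$. Let $h$ attain the maximum in $\Phi(y)$, and set
$$u_i=\log\frac{hq(y_i)}{q(y_i)},\qquad w_i=\log\frac{q(y_i)}{q(gy_i)}.$$
Since $gh\in G$ and $(ghq)(gy_i)=hq(y_i)$, we have $\Phi(gy)\ge\sum_i[u_i+w_i]_B$. Clipping is nondecreasing and $1$-Lipschitz, and $B\ge4$. Therefore
$$\Phi(gy)-\Phi(y)\ge\sum_i\min\{w_i,2\}-2N,\qquad N=\left|\{i:|u_i|>B/2\}\right|.$$
From $\min\{w,2\}\ge2-2e^{-w/2}$ we get $\mathbb E\min\{w_i,2\}\ge d_H^2(p,q)\ge1$.

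To bound $N$, note that $\sum_i[u_i]_B\ge0$, because the identity is a candidate in the maximum. Hence $NB/2\le\sum_i|[u_i]_B|\le2\sum_i(u_i)_+$, and (3) gives $\mathbb EN\le4(K+k)/B$. Altogether,
$$\mathbb E_p\Phi-\mathbb E_q\Phi\ge k-\frac{64(K+k)}{\sqrt k}\ge\frac k2$$
when $C$ is large enough. ∎

We now prove the sharp bound for total variation distance, allowing infinite groups and domains. For a finite group, the hypotheses hold with $K=\max\{1,\log|G|\}$.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ such that the following holds. Let $G$ be any group acting on a measurable space, let $0<\varepsilon\le1$, and let $K\ge1$. Suppose that $\Pi_G(q)$ is totally bounded, and is covered by at most $e^K$ Hellinger balls of radius $c_0\varepsilon$. Then there is a test which, given*
$$O\left(\frac{K^{2/3}}{\varepsilon^{4/3}}+\frac{K^{1/2}}{\varepsilon^2}\right)$$
*samples from $p\in\Pi_G(q)$, distinguishes with probability at least $2/3$ between (i) $p=q$ and (ii) $d_{\rm TV}(p,q)>\varepsilon$.*

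*Proof.* We will show that
$$k=\left\lceil C\left(K^{2/3}\varepsilon^{-4/3}+\varepsilon^{-4}\right)\right\rceil\tag{5}$$
samples suffice for a large constant $C$, provided the balls have radius at most $\varepsilon/1000$.

This implies the theorem. If $\varepsilon\ge K^{-1/4}$, the first term of (5) dominates. Otherwise, use batches of size $b=\lfloor K^{-1/2}\varepsilon^{-2}\rfloor$. By (2), we may take the distance parameter for batches to be $c_1\sqrt b\,\varepsilon/2=\Theta(K^{-1/4})$. The radius of the cover grows by a factor at most $\sqrt b$, so it stays small enough if $c_0$ is small. By (5), $O(K)$ batches suffice, which is $O(\sqrt K/\varepsilon^2)$ samples.

The plan for (5) is as follows. If there is no test, then some random relabeling moves every well-concentrated statistic only slightly. Composing independent copies of it gives a random walk on $G$, along which all such statistics drift slowly. We then exhibit one which drifts quickly.

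By total boundedness, there is a finite $S\subseteq G$ such that $\{gq:g\in S\}$ is a $\frac1{100k}$-net, in total variation, of the distributions in case (ii), and is contained in that set. A $k$-sample test with error at most $1/4$ on $q$ and on this net proves the theorem. Assume, for contradiction, that there is none.

**Claim 3.3.** *There is a distribution $\mu$ on $S$ such that every bounded $\Phi:\mathcal X^k\to\mathbb R$ satisfies*
$$\mathbb E_{g\sim\mu}\mathbb E_{gq}\Phi-\mathbb E_q\Phi\le2\,\mathrm{sd}_q\Phi+2\,\mathbb E_{g\sim\mu}\mathrm{sd}_{gq}\Phi.\tag{6}$$

*Proof.* For $g\in S$, the quantity $v_g(\Phi)=\mathbb E_{gq}\Phi-\mathbb E_q\Phi-2\,\mathrm{sd}_q\Phi-2\,\mathrm{sd}_{gq}\Phi$ is concave in $\Phi$. So the vectors of $\mathbb R^S$ which are coordinatewise at most some $v(\Phi)$ form a convex set. If $v_g(\Phi)>0$ for all $g$, then thresholding $\Phi$ has error at most $1/4$, by Chebyshev's inequality. Our convex set is therefore disjoint from the open positive orthant. The normal of a separating hyperplane, scaled to sum to one, is the required $\mu$. ∎

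**Choosing the length of the walk.** Let $q_1=\mathbb E_{g\sim\mu}\,gq$, and set
$$f=\frac{q_1-q}{q_1+q},\qquad\Delta=\sum\frac{(q_1-q)^2}{q_1+q}.$$
Both $\mathbb E_{q_1}f-\mathbb E_qf$ and $\mathbb E_{q_1}f^2+\mathbb E_qf^2$ equal $\Delta$. Applying (6) to $\sum_if(x_i)$ gives $k\Delta\le2\sqrt{2k\Delta}$. As $d_H^2(q_1,q)\le\Delta$, we obtain
$$d_H(q_1,q)\le3/\sqrt k.\tag{7}$$

Let $\nu_x(g)=\mu(g)\,gq(x)/q_1(x)$ be the posterior law of $g$ given one sample $x\sim gq$. Set $\nu_x=\mu$ where this is undefined, and let $\tau(x)=d_{\rm TV}(\nu_x,\mu)$. By (7),
$$\mathbb E_{q_1}\tau=\mathbb E_{g\sim\mu}\,d_{\rm TV}(gq,q_1)\ge\varepsilon/2.$$
Consequently, there is an $s\in(0,1]$ with
$$\alpha:=q_1(\tau\ge s)\ge\left(\frac{\varepsilon}{10s}\right)^{4/3}.$$
Indeed, otherwise $\mathbb E_{q_1}\tau\le\int_0^\infty\min\{1,(\varepsilon/(10s))^{4/3}\}\,ds=0.4\,\varepsilon$. In particular, $s^2\alpha^{3/2}\ge\varepsilon^2/100$ and $\sqrt\alpha\ge\varepsilon/10$. Set
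$$T=\lfloor\sqrt{\alpha k}/30\rfloor,\qquad B=s^2T.$$
For large $C$ we have $T\ge\sqrt{\alpha k}/60$, and then (5) gives
$$\alpha B\ge\frac{\varepsilon^2\sqrt k}{6000}\ge100\left(1+\frac Kk\right).\tag{8}$$

Let $\mathcal N$ be the set of centers of the cover. Our statistic is
$$\Psi(x_1,\dots,x_k)=\max_{r\in\mathcal N}\sum_{i=1}^k\psi\left(\frac{r(x_i)}{q(x_i)}\right),\qquad\psi(z)=\min\left\{1,\frac{\log_+z}B\right\}.$$
Let $g_1,g_2,\dots$ be i.i.d. from $\mu$, let $h_t=g_t\cdots g_1$, and let $a_t=\mathbb E\,\mathbb E_{h_tq}\Psi$. The next two claims contradict each other.

**Claim 3.4.** $a_T\le\alpha k/36$.

*Proof.* Call a bounded statistic $\Phi\ge0$ *tame* if $\mathrm{sd}_p\Phi\le\sqrt{\mathbb E_p\Phi}$ for every distribution $p$.

The statistic $\Psi$ is tame. To see this, let $r$ attain the maximum, and let $\Psi_i$ be the statistic with sample $i$ omitted. Then $0\le\Psi-\Psi_i\le\psi(r(x_i)/q(x_i))\le1$. Hence $\sum_i(\Psi-\Psi_i)^2\le\Psi$, and Theorem 2.1 applies.

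Tameness is preserved by composition with an element of $G$. It is also preserved by averaging, since $\mathrm{sd}$ is convex and the square root is concave. So $\Phi_t(x)=\mathbb E\,\Psi(h_tx)$ is tame. We have $\mathbb E_q\Phi_t=a_t$ and $\mathbb E_{g\sim\mu}\mathbb E_{gq}\Phi_t=a_{t+1}$, and (6) gives
$$a_{t+1}-a_t\le2\sqrt{a_t}+2\sqrt{a_{t+1}},\qquad\text{so that}\qquad\sqrt{a_{t+1}}\le\sqrt{a_t}+2.$$
By (3) and (8), $a_0\le(K+k)/B\le\alpha k/100$. Thus $\sqrt{a_T}\le\sqrt{\alpha k}/10+2T\le\sqrt{\alpha k}/6$. ∎

**Claim 3.5.** $a_T\ge\alpha k/2$.

*Proof.* We follow a single sample along the walk. A *path* is a sequence $(x_0,g_1,x_1,\dots,g_T,x_T)$ with $x_t=g_tx_{t-1}$ and all $g_t$ in the support of $\mu$. As the $g_t$ are invertible, a path is determined by $g_1,\dots,g_T$ and any one of its points.

For $0\le t\le T$, define a law $R_t$ on paths as follows:

- draw $x_t\sim q$;
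- extend the path forward using independent steps from $\mu$;
- extend it backward by drawing $g_j\sim\nu_{x_j}$ and setting $x_{j-1}=g_j^{-1}x_j$, for $j=t,\dots,1$.

By Bayes' rule, $R_{t-1}$ is given by the recipe for $R_t$ with $x_t\sim q_1$ in place of $x_t\sim q$. By (7), any two of the laws $R_t$ are thus within Hellinger distance $3T/\sqrt k\le\sqrt\alpha/10$. The event $\tau(x_t)\ge s$ has probability $\alpha$ under $R_{t-1}$, so (1) gives
$$R_T(\tau(x_t)\ge s)\ge0.81\,\alpha\qquad(1\le t\le T).\tag{9}$$

Let $Q$ be the law under which $g_1,\dots,g_T\sim\mu$ and $x_T\sim q$ are all independent. Define
$$W=\frac{dR_T}{dQ}=\prod_{t=1}^T\frac{\nu_{x_t}(g_t)}{\mu(g_t)},\qquad V=\sum_{t=1}^T\tau(x_t)^2.$$
For every $x$, we have $\sum_g\sqrt{\nu_x(g)\mu(g)}\le e^{-\tau(x)^2/2}$. Integrating out $g_1,g_2,\dots,g_T$ in this order gives $\mathbb E_{R_T}e^{(V-\log W)/2}\le1$. Since $u_+\le e^{u/2}$, it follows that $\mathbb E_{R_T}(V-\log W)_+\le1$.

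As $B=s^2T$, we also have $\min\{1,V/B\}\ge\frac1T|\{t:\tau(x_t)\ge s\}|$. By (8) and (9),
$$\mathbb E_{R_T}\psi(W)\ge0.81\,\alpha-1/B\ge0.8\,\alpha.$$

It remains to replace $W$, which depends on the whole path, by one of the ratios appearing in $\Psi$. Choose $r\in\mathcal N$, as a function of $h_T$, with $d_H(r,h_Tq)\le\varepsilon/1000\le\sqrt\alpha/100$. Let $Z=r(x_T)/q(x_T)$.

Let $R'$ be the law under which the $g_t$ are i.i.d. from $\mu$ and, given them, $x_T\sim r$. The law $R_0$ has the same description with $x_T\sim h_Tq$. Hence $d_H(R',R_0)\le0.01\sqrt\alpha$ and $d_H(R',R_T)\le0.11\sqrt\alpha$. By (1), $\mathbb E_{R'}\psi(W)\ge0.61\,\alpha$.

Now $\psi(W)\le\psi(Z)+W/(BZ)$, and $\mathbb E_{R'}[W/Z]\le\mathbb E_QW=1$. So $\mathbb E_{R'}\psi(Z)\ge0.6\,\alpha$, and a last use of (1) gives $\mathbb E_{R_0}\psi(Z)\ge\alpha/2$. Taking this $r$ in the maximum defining $\Psi$, we get $a_T\ge k\,\mathbb E_{R_0}\psi(Z)\ge\alpha k/2$. ∎

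This contradiction shows that (5) samples suffice, and proves the theorem. ∎

### 3.2 Lower bound

We now show that both terms of Theorem 3.2 are necessary.

**Theorem 3.6.** *For every sufficiently large $K$ and every $0<\varepsilon\le1/6$, there are a group $G$ of order at most $e^K$, acting on a finite domain, and a reference $q$, such that identity testing under $G$ requires $\Omega(K^{2/3}/\varepsilon^{4/3}+K^{1/2}/\varepsilon^2)$ samples.*

*Proof.* A sample will consist of a label and a register of $L$ bits, unbiased at one end and biased at the other. The relabeling rotates the register, and masks the biased bit which wraps around with a secret parity of the label. To notice this, a tester must either find the parity or detect that the biases have moved by one position.

**The group.** Fix integers $L\ge2$, $r\ge1$ and $1\le w\le2^{r/2}$, and let $D=wr$. (The theorem needs only $w=1$. Larger $w$ is used in Corollary 3.7.) A label is a pair $y=(j,v)\in[w]\times\mathbb F_2^r$. A key is a tuple $c=(c_1,\dots,c_w)\in(\mathbb F_2^r)^w$, and we write $c(y)=\langle c_j,v\rangle$.

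The domain consists of all pairs $(y,z)$ with $z\in\mathbb F_2^L$. An element of $G$ rotates $z$ cyclically by some amount, and then adds $(c^1(y),\dots,c^L(y))$ for some keys $c^1,\dots,c^L$. This is the wreath product $\mathbb F_2^D\wr\mathbb Z_L$, and $\log|G|=\log(L2^{DL})\le2DL$. The alternatives are given by
$$g_c(y,z)=\big(y,\ (z_L+c(y),z_1,\dots,z_{L-1})\big).$$

**The reference.** Let $\gamma=3\varepsilon\le1/2$. Under $q$, the label is uniform and independent of $z$. Given a profile $\theta$, the bits of $z$ are independent with $\mathbb E(-1)^{z_i}=\theta_i$. We use one of two profiles.

- *Ramp:* $\theta_i=\gamma(i-1)/(L-1)$.
- *Random step:* $\theta_i=\gamma\mathbf 1\{i>\ell\}$, where $\ell\in\{1,\dots,L-1\}$ is drawn afresh for each sample, with probability $\frac2L\sin^2(\pi\ell/L)$.

In both cases $z_1$ is uniform, and $z_L$ has bias $\gamma$ and is independent of the other bits. The event $z_1=c(y)$ has probability $1/2$ under $q$, and $(1+\gamma)/2$ under $g_cq$. Hence $d_{\rm TV}(g_cq,q)>\varepsilon$ for every $c$.

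Let $\bar q$ be the law of $(y,(u,z_1,\dots,z_{L-1}))$, where $(y,z)\sim q$ and $u$ is an independent uniform bit. We compare both hypotheses with $\bar q$.

**The parity is hidden.** The density of $g_cq$ with respect to $\bar q$ is $1+\gamma(-1)^{z_1+c(y)}$. For a uniformly random key and $m\le D/(100\gamma^2)$, (4) gives
$$1+\chi^2=\mathbb E_{c,c'}\left(1+\frac{\gamma^2}w|\{j:c_j=c'_j\}|\right)^m\le\left(1+2^{-r}(e^{r/100}-1)\right)^w\le1.02.$$
The last step uses $w\le2^{r/2}$. Thus $d_{\rm TV}(\mathbb E_c(g_cq)^{\otimes m},\bar q^{\otimes m})\le1/10$.

**The shift is hidden.** For the ramp, passing from $q$ to $\bar q$ changes $L-1$ biases by $\gamma/(L-1)$ each. Two bits with biases $a,b\in[0,1/2]$ have $d_H^2\le(a-b)^2/2$. So $d_H^2(q,\bar q)\le\gamma^2/L$.

For the random step, passing from $q$ to $\bar q$ replaces $\ell$ by $\ell+1$. By data processing,
$$d_H^2(q,\bar q)\le\frac2L\sum_{\ell=1}^L\left(\sin\frac{\pi\ell}L-\sin\frac{\pi(\ell-1)}L\right)^2\le\frac{20}{L^2}.$$
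In either case, $d_{\rm TV}(q^{\otimes m},\bar q^{\otimes m})\le1/10$ as long as $m\,d_H^2(q,\bar q)\le1/100$.

**Conclusion.** A tester needs $d_{\rm TV}(\mathbb E_c(g_cq)^{\otimes m},q^{\otimes m})\ge1/3$. With the better of the two profiles, this forces
$$m=\Omega\left(\min\left\{\frac D{\varepsilon^2},\ \max\left\{\frac L{\varepsilon^2},L^2\right\}\right\}\right).\tag{10}$$
Take $w=1$ and $2DL\le K$. If $\varepsilon\le K^{-1/4}$, choose $D,L=\Theta(\sqrt K)$, which gives $\Omega(\sqrt K/\varepsilon^2)$. Otherwise choose $D=\Theta(K^{2/3}\varepsilon^{2/3})$ and $L=\Theta(K^{1/3}\varepsilon^{-2/3})$, which gives $\Omega(K^{2/3}/\varepsilon^{4/3})$. In each case this is the larger of the two terms. ∎

The same construction settles several concrete cases.

**Corollary 3.7.** *Let $0<\varepsilon\le1/6$. The following bounds hold in the worst case over references.*

1. *Testing against a set of $e^K$ permutations has worst-case sample complexity $\Theta(K/\varepsilon^2)$.*
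2. *For constant $\varepsilon$, the worst case over groups of order at most $e^K$ acting on $[n]$ is $\Theta(\min\{K^{2/3},\log^2n\})$.*
3. *For constant $\varepsilon$, testing under $\mathrm{GL}_d(\mathbb F_2)$ on $\mathbb F_2^d$ has sample complexity $\Theta(d^{4/3})$.*
4. *Testing under permutations of $d$ columns requires $\Omega(d^{2/3}/\varepsilon^{4/3}+\sqrt d/\varepsilon^2)$ samples, even for binary entries. With $d\log d$ in place of $d$, this many suffice for arbitrary entries.*

*Proof.* The upper bounds follow from Theorem 3.2, together with Theorem 4.1 for the first item and the $O(\log^2n)$ tester of [CW21] for the second. The lower bounds come from (10).

For the first item, take the set of the $2^D$ maps $g_c$ together with the identity, and let $L=D$.

For the second, take $w=r=L=\Theta(\min\{K^{1/3},\log n\})$. The domain has size $L4^L\le n$, and any remaining points are fixed and have probability zero.

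For the third, take $r=\Theta(d)$, $L=\Theta(d^{2/3})$ and $w=\Theta(d^{1/3})$. Pad each sample $(j,v,z)$ to $(j,v,z^1,\dots,z^w)$, where $z^j=z$ and the other registers are uniformly random. With suitable constants, this fits in $d$ bits. Consider the invertible linear map which rotates every $z^i$ by one position and adds $\langle c_i,v\rangle$ to its first bit. It sends the padded $q$ to the padded $g_cq$.

For the fourth, take $w=1$ and replace each sample $x$ by $(u,u^{-1}x)$, with $u$ uniform in $G$. This preserves distances, since $x$ can be recovered. Substituting $u=gu'$ shows that relabeling $x$ by $g$ has the same effect on the law of the pair as multiplying $u$ on the left by $g$. Encode each of the $DL$ key bits of $u$ by the bit and its complement, and encode the rotation by an indicator vector of length $L$. Left multiplication then permutes the coordinates. The whole pair takes $O(DL)$ bits, so we can choose $D$ and $L$ as in Theorem 3.6, with $K=\Theta(d)$. ∎

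#### A lower bound for every group

The groups in Theorem 3.6 are special. The second term of the bound, however, is nearly unavoidable for all groups.

**Theorem 3.8.** *For every sufficiently large finite group $G$ and every $0<\varepsilon\le1/6$, there are an action of $G$ and a reference $q$ such that identity testing under $G$ requires $\Omega(\sqrt K/(\varepsilon^2\log K))$ samples.*

*Proof.* Sabatini [Sab21a, Sab21b] proved that every finite group $G$ of order at least $3$ has a subgroup $G_0$ with an abelian quotient $A$ of order $|G|^{\Omega(1/\log\log|G|)}$. An action of $A$ is an action of $G_0$, and the induced action of $G$ contains it as a $G_0$-invariant subset. So it suffices to build a hard instance for $A$.

Let $M=2\lceil K^2\rceil$. We first find homomorphisms $\xi_j:A\to\mathbb R/\mathbb Z$ and elements $a_j\in A$, for $j\in[d]$, such that

- $\xi_j(a_j)\in[1/3,2/3]$;
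- $\xi_j(a_i)$ is within $1/M$ of $0$ for $i\ne j$.

We treat each cyclic factor $\mathbb Z_n$ of $A$ separately. If $n<M^2$, we use the single pair $\xi(x)=x/n$ and $a=\lfloor n/2\rfloor$. Otherwise, for $0\le j<\lfloor\log_Mn\rfloor$, we let $\xi_j(x)=M^jx/n$, and let $a_j$ be an integer nearest to $n/(2M^j)$. Then $\xi_j(a_i)$ is within $1/(2M)$ of $M^{j-i}/2$. That number is an integer for $j>i$, and at most $1/(2M)$ for $j<i$, as required. In total $\frac12\log_M|A|\le d\le\log_2|A|$, so $d=\Omega(K/\log^2K)$ and $d\le2K$.

Let $a\in A$ act on $(\mathbb R^2)^d$ by rotating the $j$th plane through the angle $2\pi\xi_j(a)$. Let $q$ be the Gaussian with identity covariance whose mean is $(\gamma,0)$ in every plane, where $\gamma=3\varepsilon d^{-1/4}$. Let $I\subseteq[d]$ contain each index independently with probability $d^{-1/2}$, and set $a_I=\sum_{i\in I}a_i$.

Let $v_I$ be obtained from the mean of $q$ by rotating plane $j$ through $2\pi\xi_j(a_j)$ for each $j\in I$. The mean of $a_Iq$ is within $2\pi\gamma d^{3/2}/M=o(\gamma)$ of $v_I$. With probability $1-o(1)$ we have $|I|\ge\sqrt d/2$. In that case the means of $q$ and $a_Iq$ are at least $\gamma d^{1/4}=3\varepsilon$ apart, and so $d_{\rm TV}(a_Iq,q)>\varepsilon$.

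Now let $m\le1/(1000\gamma^2)$. Replacing the mean of $a_Iq$ by $v_I$ changes the law of $m$ samples by $o(1)$ in total variation. After this replacement, (4) gives
$$1+\chi^2\le\mathbb E_{I,I'}\,e^{4m\gamma^2|I\cap I'|}\le\left(1+\frac{e^{0.004}-1}d\right)^d\le1.01.$$
Hence $\Omega(1/\gamma^2)=\Omega(\sqrt d/\varepsilon^2)$ samples are necessary. ∎

## 4 Tolerant testing

For the full symmetric group, Canonne and Wimmer found that tolerance removes nearly all the benefit of the promise. In our setting, it removes all the benefit of the group structure.

### 4.1 Upper bound

A member of a known family of $e^K$ distributions can be learned to total variation distance $\delta/3$, with probability $2/3$, from $O(K/\delta^2)$ samples [Yat85, DL01]. Computing the distance from the estimate to $q$ gives the following.

**Theorem 4.1.** *If $p$ belongs to a known family of at most $e^K$ distributions, with $K\ge1$, then $O(K/\delta^2)$ samples suffice to distinguish between (i) $d_{\rm TV}(p,q)\le\varepsilon$ and (ii) $d_{\rm TV}(p,q)\ge\varepsilon+\delta$.*

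### 4.2 Lower bound

**Theorem 4.2.** *For every sufficiently large $D$ and every $0<\varepsilon\le1/4$, there are an action of $G=\mathbb F_2^{2D}$ and a reference $q$ such that distinguishing between (i) $d_{\rm TV}(p,q)\le\varepsilon$ and (ii) $d_{\rm TV}(p,q)\ge3\varepsilon/2$, for $p\in\Pi_G(q)$, requires $\Omega(D/\varepsilon^2)$ samples. In particular, so does learning $p$ to distance $\varepsilon/5$.*

*Proof.* Let $(c_1,c_2)\in(\mathbb F_2^D)^2$ act on $(y,z_1,z_2)\in\mathbb F_2^D\times\mathbb F_2^2$ by adding $\langle c_i,y\rangle$ to $z_i$. The orbit consists of the distributions $p_{c_1,c_2}$ whose density, with respect to the uniform distribution, is
$$1+2\varepsilon\left((-1)^{z_1+\langle c_1,y\rangle}+(-1)^{z_2+\langle c_2,y\rangle}\right).$$
The reference is $q=p_{0,0}$.

Conditionally on $y$, the distance between $p_{c_1,c_2}$ and $q$ is $2\varepsilon$ if one or both parities $\langle c_i,y\rangle$ equal $1$, and is zero otherwise. So the distance is at most $\varepsilon$ if $c_1=c_2$. It equals $3\varepsilon/2$ if $c_1$ and $c_2$ are linearly independent.

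Consider two priors. In the first, $c_1=c_2$ is uniform. In the second, $c_1$ and $c_2$ are independent and uniform, so that case (ii) holds with probability $1-O(2^{-D})$. Let $m\le D/(16\varepsilon^2)$. For either prior, (4) bounds the $\chi^2$ divergence from $m$ uniform samples by
$$\mathbb E\left(1+4\varepsilon^2\,|\{i:c_i=c_i'\}|\right)^m-1\le2^{1-D}e^{D/2}=o(1).$$
The two priors therefore cannot be distinguished with $m$ samples. ∎

## 5 Testing quantum states

Let $G$ be a finite group of unitaries, taken up to phase, on a finite-dimensional space. For a state $\sigma$, write $g\cdot\sigma=g\sigma g^\dagger$. Trace distance replaces total variation distance, and joint measurements are allowed. For an observable $\Phi$ on $k$ copies, write $\mathbb E_\rho\Phi=\operatorname{tr}(\rho^{\otimes k}\Phi)$.

**Theorem 5.1.** *Let $K=\max\{1,\log|G|\}$. For any state $\sigma$ and $0<\varepsilon\le1$, there is a measurement on $O(K^{2/3}/\varepsilon^2)$ copies of $\rho\in\{g\cdot\sigma:g\in G\}$ which distinguishes, with probability at least $2/3$, between (i) $\rho=\sigma$ and (ii) $\frac12\|\rho-\sigma\|_1>\varepsilon$.*

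*Proof.* We again use a random walk, but track its entropy in place of a likelihood ratio. Following [DMTL21], call an observable $\Phi$ on $k$ copies *Lipschitz* if, for each $i$, some observable $\Phi_i$ acting trivially on copy $i$ satisfies $\|\Phi-\Phi_i\|\le1$. This class is convex and symmetric, and is invariant under $G$.

A Lipschitz observable has variance at most $k$ in any state $\rho^{\otimes k}$. This is the quantum Efron–Stein inequality [DFMO25], whose proof is short. The maps $P_i(A)=\operatorname{tr}_i(\rho_iA)\otimes I_i$ are commuting orthogonal projections for the semi-inner product $\operatorname{tr}(\rho^{\otimes k}A^\dagger B)$. Hence $1-\prod_iP_i\preceq\sum_i(1-P_i)$, and the variance is at most $\sum_i\mathbb E_\rho(\Phi-\Phi_i)^2\le k$.

Suppose that $k\ge256/\varepsilon^2$ copies do not suffice. Let $S$ be the set of $g$ for which $g\cdot\sigma$ is in case (ii). By Chebyshev's inequality, no Lipschitz $\Phi$ has $\mathbb E_{g\cdot\sigma}\Phi-\mathbb E_\sigma\Phi>4\sqrt k$ for all $g\in S$. Separating as in Claim 3.3, we find a distribution $\mu$ on $S$ under which this difference has mean at most $4\sqrt k$, for every Lipschitz $\Phi$. Let $h_t=g_t\cdots g_1$, with i.i.d. steps from $\mu$. Telescoping over the steps gives
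$$\left|\mathbb E\,\mathbb E_{h_t\cdot\sigma}\Phi-\mathbb E_\sigma\Phi\right|\le4t\sqrt k\qquad\text{for every Lipschitz }\Phi.\tag{11}$$

For $g\in S$, choose a projector $E_g$ with $\operatorname{tr}((g\cdot\sigma-\sigma)E_g)>\varepsilon$. Let $N_g$ be the sum, over the $k$ copies, of $E_g-\operatorname{tr}(\sigma E_g)I$. With $\lambda=2\varepsilon$, define
$$\Psi=\frac1\lambda\log\mathbb E_{g\sim\mu}\,e^{\lambda N_g}.$$
This observable has three properties.

- It is Lipschitz. Omitting copy $i$ changes each $e^{\lambda N_g}$ by a factor between $e^{-\lambda}$ and $e^\lambda$ in the semidefinite order, and $\log$ is operator monotone.
- $\mathbb E_\sigma\Psi\le k\lambda/8$, by Jensen's inequality and Hoeffding's lemma.
- $\Psi\succeq\mathbb E_{g\sim\nu}N_g-\mathrm{KL}(\nu\|\mu)/\lambda$ for every $\nu\ll\mu$. This follows from $\mathbb E_\mu e^{\lambda N_g}\succeq\mathbb E_\nu\big[\frac{\mu(g)}{\nu(g)}e^{\lambda N_g}\big]$, since $\log$ is operator monotone and operator concave.

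Apply the last property with $\nu$ the law of $g_t$ given $h_t$, and average over $h_t$. Writing $I$ for mutual information, we get
$$\mathbb E\,\mathbb E_{h_t\cdot\sigma}\Psi\ge\mathbb E\,\mathbb E_{h_t\cdot\sigma}N_{g_t}-I(g_t;h_t)/\lambda.$$
By (11), the left side is at most $k\lambda/8+4t\sqrt k$. Conditioning on $g_t$ and applying (11) to $h_{t-1}$, the first term on the right is at least $k\varepsilon-4t\sqrt k$. Therefore $I(g_t;h_t)\ge k\varepsilon^2/2$ for all $1\le t\le T:=\lfloor\varepsilon\sqrt k/16\rfloor$.

Multiplication by $g_t$ is a bijection of $G$, so $I(g_t;h_t)=H(h_t)-H(h_{t-1})$, where $H$ is Shannon entropy. Summing over $t$,
$$K\ge H(h_T)\ge Tk\varepsilon^2/2\ge k^{3/2}\varepsilon^3/64.$$
Thus $k\le16K^{2/3}/\varepsilon^2$, which proves the theorem. ∎

**Remark 5.2** (Tightness). Distributions are diagonal states, so Theorem 3.6 shows that Theorem 5.1 is optimal for constant $\varepsilon\le1/6$. The Clifford group on $d$ qubits has order $2^{O(d^2)}$ up to phase, and contains $\mathrm{GL}_d(\mathbb F_2)$ as its CNOT circuits. Theorem 5.1 and Corollary 3.7 therefore give the copy complexity $\Theta(d^{4/3})$ stated in Theorem 1.4.
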